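# Randomized Lower Bounds for Convex Quadratics in General and Power-Uniform Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether convex quadratics can be minimized at the Hilbert-space rate in every norm, and show that they cannot. Suppose the Hessian has norm at most $L$ from the space to its dual, and a minimizer has norm at most $R$. For each $2<p\le\infty$ we construct a norm of dimension $O(N^5)$, satisfying the same Clarkson inequality as $\ell_p$, in which $N$ gradient queries leave any randomized method with dual gradient norm $\Omega(LR/N^{1+2/p})$. Batches of $k$ queries do no better once the dimension is multiplied by $k$. A matching upper bound holds with absolute constants. Thus quadratics attain the exponent known for general smooth convex functions in $\ell_p$, and in some norms they allow no acceleration at all. We also determine the deterministic complexity in the worst $d$-dimensional norm: it is $\min\{LR/\varepsilon,(dLR/\varepsilon)^{1/3},d\}$, up to a factor $O(\log^{1/3}d)$. The hard norms are generated by the paths of a Gaussian tree. One path is planted in a quadratic chain and concealed among decoy chains.

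## 1 Introduction

A convex quadratic carries its own Hilbert geometry, whichever norm is used to describe it. This section asks whether a method can exploit that geometry without being told the Hessian, fixes the oracle model, and states the answer.

The manuscript [9] and Pelleriti et al. [23] reach gradient norm $O_p(LR/N^{1+2/p})$ for smooth convex functions on $\ell_p$, $p\ge2$. The argument in [9] is presented as a feature of power-uniform geometry in general. For quadratics, [9, Proposition 7.1] obtains the faster rate $O_p(LR/N^2)$ when a diagonal metric dominating the Hessian is supplied. It does not say whether such a metric can be learned.

If diagonality is dropped, a suitable metric exists in every norm, since a small perturbation of the Hessian will do. This suggests the question studied here.

> *Does the Hilbert rate for quadratics hold in every norm, or at least in every power-uniform norm, when no metric is supplied?*

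### 1.1 Problem, query model, and earlier bounds

Let $X=(\mathbb R^d,\|\cdot\|)$ have dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $P_F$ for the orthogonal projection onto a subspace $F$. The letters $c,C$ denote positive absolute constants.

For $L,R>0$, let $\mathcal Q_X(L,R)$ consist of the functions
$$f(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle+\text{const},\qquad A\succeq0,\quad \|A\|_{X\to X^*}\le L,\quad b=Ax^*,\quad \|x^*\|\le R. \tag{1.1}$$
Since $A\succeq0$, the norm condition is equivalent to $\langle Ax,x\rangle\le L\|x\|^2$ for all $x$.

For $2<p<\infty$, let $\mathcal N_{p,d}$ be the set of norms on $\mathbb R^d$ satisfying Clarkson's inequality
$$\Big\|\frac{x+y}2\Big\|^p+\Big\|\frac{x-y}2\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2. \tag{1.2}$$
This class contains the $\ell_p$ and Schatten-$p$ norms, and (1.2) is the geometric input of [9, Section 5.3]. Let $\mathcal N_{\infty,d}$ be the set of all norms on $\mathbb R^d$.

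**Definition 1.1** (Batched exact-real model)**.** An $(N,k)$-method knows $X,L,R$. In each of $N$ rounds it submits at most $k$ arbitrary points and receives $f$ and $\nabla f$ at each. It then returns an arbitrary point $\widehat x$. Its decisions are measurable functions of the earlier answers and, if it is randomized, of an independent seed. Computation is free. An $N$-query method is an $(N,1)$-method.

In Euclidean space, quadratics already realize the worst-case rate $N^{-2}$ for smooth convex functions [20, 21]. The slower rates in $\ell_p$ are proved with smoothed maxima of affine functions [8, 12]. Several results suggest that quadratics might always be easier. Accelerated adaptive methods reach objective error $\widetilde O(N^{-2})$ with an unknown diagonal metric [17, 29], and learning a matrix during the run improves other classical rates [16, 22]. One might also hope that random sketches find a good metric in any norm at a cost of $\operatorname{polylog}(d)$. Ruling this out requires a lower bound that allows randomization and holds in polynomial dimension.

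### 1.2 Main results and scope

Our main theorem is such a bound.

**Theorem 1.2** (Randomized lower bound in polynomial dimension)**.** *Let $2<p\le\infty$, $N,k\ge1$, $L,R>0$, and $d\ge CkN^5$. There are a norm $X\in\mathcal N_{p,d}$ and a distribution on $\mathcal Q_X(L,R)$ such that every randomized $(N,k)$-method satisfies, with probability at least $9/10$,*
$$\|\nabla f(\widehat x)\|_*\ge\frac{cLR}{N^{1+2/p}}\qquad\text{and}\qquad f(\widehat x)-\min f\ge\frac{cLR^2}{N^{1+2/p}}. \tag{1.3}$$

At $p=\infty$ this excludes, for every $\delta>0$, a guarantee $d^{o(1)}LR/N^{1+\delta}$ valid in all norms.

**Corollary 1.3** (Minimax rate)**.** *In every $X\in\mathcal N_{p,d}$, a deterministic $N$-query method achieves $\|\nabla f(\widehat x)\|_*\le256LR/N^{1+2/p}$. Hence, for $\varepsilon\le cLR$, the number of queries needed for gradient norm $\varepsilon$, in the worst case over $d$ and $X\in\mathcal N_{p,d}$, is*
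$$\Theta\big((LR/\varepsilon)^{1/(1+2/p)}\big).$$
*The constants are absolute. The statement holds both for deterministic methods and for randomized methods with success probability $1/2$.*

For deterministic methods we can also find the dependence on dimension. Let $\mathcal E_X(N)$ be the minimax value of $\|\nabla f(\widehat x)\|_*$ over deterministic $N$-query methods and $f\in\mathcal Q_X(1,1)$.

**Theorem 1.4** (The worst $d$-dimensional norm)**.** *For $N\ge1$ and $d\ge2N+2$,*
$$c\min\Big\{\frac1N,\frac{d}{N^3\log d}\Big\}\le\sup_{X\in\mathcal N_{\infty,d}}\mathcal E_X(N)\le C\min\Big\{\frac1N,\frac d{N^3}\Big\}. \tag{1.4}$$

Since $d+1$ queries determine a quadratic, (1.4) gives the three-regime complexity in the abstract.

**Contributions and proof mechanism.** The new results are the lower bounds, chiefly Theorem 1.2. The upper bounds adapt known techniques and are proved to establish sharpness.

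The classical Euclidean hard instance is a chain of length $n$ whose minimizer has norm about $\sqrt n$. We enlarge the unit ball until it contains the minimizer, while keeping the smoothness constant bounded. To avoid revealing the minimizer, the ball contains one candidate for each path of a large random tree. Every candidate follows the true path and then leaves it once, so the chain assigns it bounded energy.

With a single chain, random queries would reveal the true path. We therefore run many chains in parallel and plant the path in one hidden direction. A hybrid argument shows that full knowledge of the tree does not let a method advance more than one level per round.

## 2 Power geometry and the chain reduction

Both lower bounds rest on two deterministic facts. The first turns a convex body into a Clarkson norm. The second gives conditions under which a quadratic chain is hard in that norm.

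Let $K\subset\mathbb R^d$ be a symmetric convex body with gauge $\|\cdot\|_K$. Put $\|\cdot\|_{K,\infty}=\|\cdot\|_K$ and, for $2<p<\infty$,
$$\|x\|_{K,p}^p=\frac{p(p-1)(p-2)}2\int_0^\infty\operatorname{dist}(x,tK)^2\,t^{p-3}\,dt, \tag{2.1}$$
where the distance is Euclidean. This is a form of real interpolation between $K$ and $B_2$ [3].

**Lemma 2.1** (Clarkson interpolation)**.** *For $2<p\le\infty$, the function $\|\cdot\|_{K,p}$ is a norm in $\mathcal N_{p,d}$, and*
$$\|x\|_{K,p}\le|x|^{2/p}\|x\|_K^{1-2/p}. \tag{2.2}$$
*If a linear map satisfies $|Tx|\le\alpha\|x\|_K$ and $|Tx|\le\alpha'|x|$ for all $x$, then*
$$|Tx|\le\alpha^{1-2/p}(\alpha')^{2/p}\|x\|_{K,p}. \tag{2.3}$$

A *chain* of length $n\ge2$ and width $s\ge1$ consists of a unit vector $\theta_0\in\mathbb R^s$, orthogonal $s\times s$ matrices $O_1,\dots,O_n$, and a linear map
$$\Phi:\mathbb R^d\to(\mathbb R^s)^n,\qquad \Phi x=(y_1(x),\dots,y_n(x)).$$
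With $y_0\equiv\theta_0$, its objective is
$$f(x)=\frac12\sum_{j=1}^n|y_j(x)-O_jy_{j-1}(x)|^2. \tag{2.4}$$
Set $\theta_j=O_j\theta_{j-1}$ and $\Theta_t=(\theta_1,\dots,\theta_t,0,\dots,0)$ for $0\le t\le n$.

Fix $1\le\rho\le\sigma$ and a finite set $\Xi\subset\mathbb R^d$. We say that the chain *fits* $\Xi$ if:

- (a) $\Phi$ is onto, and its $ns$ singular values lie in $[1/2,2]$;
- (b) each $\xi\in\Xi$ satisfies $|\Phi\xi-\Theta_t|\le\rho$ for some $0\le t\le n$;
- (c) for each $1\le t\le n$, some $\xi\in\Xi$ satisfies $|\Phi\xi-\Theta_t|\le\rho$ and $|\xi|\le\sigma$.

**Lemma 2.2** (Chain reduction)**.** *Let $K=\operatorname{conv}(\rho B_2\cup\Xi\cup-\Xi)$, and give $X$ the norm $\|\cdot\|_{K,p}$. If the chain fits $\Xi$, then $\min f=0$ and $f\in\mathcal Q_X(L_0,R_0)$, where*
$$L_0=16\rho^{2-4/p},\qquad R_0=3\sigma^{2/p}.$$
*If, in addition, $y_n(x)$ lies in a subspace $F$ with $|P_F\theta_n|^2\le1/n$, then*
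$$\min\Big\{\frac{\|\nabla f(x)\|_*}{L_0R_0},\frac{f(x)}{L_0R_0^2}\Big\}\ge\frac1{768\,n\,\rho^{2-4/p}\sigma^{4/p}}. \tag{2.5}$$

Replacing $f$ by $\frac{LR^2}{L_0R_0^2}f(R_0\,\cdot/R)$ gives any prescribed $L,R$. This preserves the ratios in (2.5) and the information in each query, so we do not mention scaling again.

### 2.1 Proofs of the geometric ingredients

*Proof of Lemma 2.1.* The case $p=\infty$ is immediate. For finite $p$, the right side of (2.1) is finite, even, convex, $p$-homogeneous, and positive away from zero. Its $p$-th root is therefore a norm.

Write $x=a+h$ and $y=a'+h'$, where $a,a'$ are the nearest points of $tK$. Since $(a\pm a')/2\in tK$, the parallelogram law gives
$$\operatorname{dist}\Big(\frac{x+y}2,tK\Big)^2+\operatorname{dist}\Big(\frac{x-y}2,tK\Big)^2\le\frac{|h|^2+|h'|^2}2 .$$
Integration in $t$ proves (1.2).

The constant in (2.1) is chosen so that integrating $(1-t/r)_+^2$ in place of the squared distance gives $r^{p-2}$. Hence (2.2) and (2.3) follow, respectively, from
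$$\operatorname{dist}(x,tK)\le|x|\Big(1-\frac t{\|x\|_K}\Big)_+,\qquad \operatorname{dist}(x,tK)\ge\frac{(|Tx|-\alpha t)_+}{\alpha'}.\qquad\square$$

*Proof of Lemma 2.2.* We bound the Hessian, construct a short minimizer, and test the gradient against a short vector.

Define $\Delta$ on $(\mathbb R^s)^n$ by $(\Delta e)_j=e_j-O_je_{j-1}$, with $e_0=0$. Then
$$f(x)=\tfrac12|\Delta(\Phi x-\Theta_n)|^2,\qquad\|\Delta\|_{\rm op}\le2,\qquad|\Delta\Theta_t|\le\sqrt2 .$$
Let $T=\Delta\Phi$. By (a), $|Tx|\le4|x|$. By (b), $|T\xi|\le\sqrt2+2\rho\le4\rho$ on $\Xi$. Thus $|Tx|\le4\rho\|x\|_K$, and (2.3) gives $|Tx|^2\le L_0\|x\|^2$.

For $1\le t\le n$, take $\xi$ from (c) and put $z_t=\xi+\Phi^+(\Theta_t-\Phi\xi)$, where $\Phi^+$ is the pseudoinverse. The correction has Euclidean length at most $2\rho$. Therefore $\Phi z_t=\Theta_t$, $\|z_t\|_K\le3$, and $|z_t|\le3\sigma$. By (2.2), $\|z_t\|\le R_0$. In particular, $z_n$ is a minimizer within the required radius.

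Let $u_n=\theta_n-P_F\theta_n$ and $u_{j-1}=O_j^\top u_j$, and put $U=(ju_j/n)_{j=1}^n$. Since $|u_j-\theta_j|^2\le1/n$ for every $j$,
$$U=\Theta_n-\frac1n\sum_{t=1}^{n-1}\Theta_t+W,\qquad|W|\le1 .$$
Thus $z=z_n-\frac1n\sum_{t=1}^{n-1}z_t+\Phi^+W$ satisfies $\Phi z=U$ and $\|z\|\le8\sigma^{2/p}$.

Put $e=\Phi x-\Theta_n$. As $(\Delta U)_j=u_j/n$, the following sum telescopes:
$$\langle\nabla f(x),z\rangle=\frac1n\sum_{j=1}^n\langle e_j-O_je_{j-1},u_j\rangle=\frac{\langle e_n,u_n\rangle}n=-\frac{|u_n|^2}n\le-\frac1{2n}.$$
Here we used $y_n(x)\in F$ and $u_n\perp F$. Consequently $\|\nabla f(x)\|_*\ge1/(16n\sigma^{2/p})$. Also $|u_n|\le|e_n|\le\sqrt n\,|\Delta e|$, so $f(x)\ge1/(4n)$. These two estimates give (2.5). $\square$

## 3 The tree norm and the planted chain

We now build the norm and the distribution for Theorem 1.2. We first record the probabilistic tools, then describe the construction and fix one good tree. A *standard* vector or matrix has independent $\mathcal N(0,1)$ entries.

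- **(P1)** [5, Theorem II.13]. If $a\le b$, the $a$ singular values of a standard $a\times b$ matrix all lie within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$.
- **(P2)** [7, Chapters 12–13]. Let $\nu$ be the empirical measure of $M$ independent samples from a law $\gamma$ on $\mathbb R^m$. Call $\{\pi\ge0\}$ a *quadratic set* if $\pi$ is a polynomial of degree at most two. These sets have VC dimension at most $(m+1)^2$. Hence $|\nu(S)-\gamma(S)|\le\eta$ for all quadratic sets $S$, except with probability $8(M+1)^{(m+1)^2}e^{-M\eta^2/32}$.
- **(P3)** Suppose a standard matrix $G$ is probed by adaptively chosen products $Gz$ and $G^\top y$, with the probes spanning $Z$ and $Y$ respectively. Given the answers, $G$ has the law of a known matrix plus $P_{Y^\perp}G'P_{Z^\perp}$, with $G'$ standard.
- **(P4)** Suppose a Haar orthogonal matrix $O$ is probed by adaptively chosen products $Oz$ and $O^\top y$. The answers determine $O$ on the span $E$ of the vectors $z$ and $O^\top y$. Given the answers, $O$ restricts to a uniformly random isometry from $E^\perp$ onto $(OE)^\perp$.

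The last two facts follow by induction on the probes. Given the earlier answers, the next probe is fixed, and the unexplored block is orthogonally invariant.

Set
$$n=16N,\quad s=100kn^3,\quad m=ns,\quad M=\lceil e^{7s}\rceil,\quad\rho=20,\quad\sigma=20\sqrt n. \tag{3.1}$$
Take $d=nm=100kn^5$ and write $x=(x_1,\dots,x_n)$ with $x_j\in\mathbb R^m$. For larger $d$, append coordinates on which all the vectors and maps below vanish.

**The norm.** Consider the $M$-ary tree of depth $n$, and write $v|j$ for the ancestor of $v$ at depth $j$. Label each nonroot node $v$ with an independent standard vector $\phi_v\in\mathbb R^m$. For $v$ at depth $t\ge1$, put
$$\xi_v=\sqrt{2/m}\,(\phi_{v|1},\dots,\phi_{v|t},0,\dots,0).$$
Let $\Xi=\{\xi_v\}$, and let $X$ be the norm of Lemma 2.2.

**The planted law.** For a unit vector $\theta\in\mathbb R^s$ and $\phi\in\mathbb R^m$, let $\mathsf P_{\theta,\phi}$ be the law of the $s\times m$ matrix
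$$G=(I-\theta\theta^\top)G'+\theta\,\frac{(\phi+g)^\top}{\sqrt2},$$
where $G'$ and $g$ are independent and standard. If $\phi$ is itself standard and independent of them, then $G$ is standard. In that case
$$\phi=\frac{G^\top\theta+g'}{\sqrt2}, \tag{3.2}$$
where $g'=(\phi-g)/\sqrt2$ is standard and independent of $G$.

**The instance.** Fix a unit vector $\theta_0$, and proceed as follows.

1. Independently draw a uniform leaf $w$ and Haar matrices $O_1,\dots,O_n$. Set $\theta_j=O_j\theta_{j-1}$.
2. Given these, draw $G_j\sim\mathsf P_{\theta_j,\phi_{w|j}}$ independently for $j=1,\dots,n$.
3. Use the objective (2.4) with $y_j(x)=G_jx_j/\sqrt m$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. For an internal node $v$, let $\nu_v$ be the uniform measure on the labels of its children.

**Lemma 3.1** (A good tree)**.** *The labels can be fixed so that the random chain fits $\Xi$ with probability at least $0.92$, and*
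$$|\nu_v(S)-\gamma(S)|\le e^{-3s} \tag{3.3}$$
*for every internal node $v$ and every quadratic set $S$.*

*Proof.* First keep the labels random and condition on $w$ and the $O_j$. The matrices $G_j$ are then independent and standard, and are independent of all labels off the path to $w$. Since $\sqrt{s/m}\le1/4$, (P1) gives (a) except with probability $2ne^{-m/32}$.

For the labels on the path, (3.2) yields
$$y_j(\xi_w)-\theta_j=\frac{(G_jG_j^\top-mI)\theta_j+G_jg_j'}m .$$
Its expected squared length is $(2s+1)/m\le3/n$. By Markov's inequality, $|\Phi\xi_w-\Theta_n|\le10$ except with probability $0.03$. Likewise $\mathbb E|\xi_w|^2=2n$, so $|\xi_w|\le\sigma$ except with probability $0.005$. On these events, the nodes $w|t$ verify (c).

Now let $v$ be any node, and let $t$ be the depth of its last common ancestor with $w$. The first $t$ blocks of $\Phi\xi_v-\Theta_t$ are blocks of $\Phi\xi_w-\Theta_n$. The remaining blocks involve only labels off the path. Given matrices satisfying (a), they form a centered Gaussian vector of dimension at most $ns=m$ with covariance at most $(8/m)I$. By (P1), its length is at most $6\sqrt8<17$, except with probability $2e^{-10m}$. There are at most $2M^n\le e^{8m}$ nodes, and $10^2+17^2<\rho^2$. A union bound gives (b).

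The total failure probability is below $0.04$. By Markov's inequality, with probability at least $1/2$ over the labels, the conditional failure probability is at most $0.08$.

By (P2), condition (3.3) fails at some node with probability at most
$$8M^n(M+1)^{(m+1)^2}\exp(-e^s/32)\le\exp(s^6-e^s/32)<\tfrac12 .$$
Some choice of labels therefore has both properties. $\square$

From now on the labels are fixed as in Lemma 3.1. The method may know all of them.

## 4 Proof of the randomized lower bound

We first show that a planted matrix looks standard as long as its left probes are nearly orthogonal to the planted direction. We then show, level by level, that the method's probes have this property. Lemma 2.2 completes the proof.

**Lemma 4.1** (Concealment)**.** *Fix a unit vector $\theta$ and an internal node $v$. Consider a deterministic test, which may depend on $\theta$ and on all labels, that adaptively probes an $s\times m$ matrix $G$. Suppose it always uses at most $kn$ products $Gz$, and finitely many products $G^\top y$ whose probes span a space $Y$ with $|P_Y\theta|^2\le1/n$.*

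*Let $a_0$ be its acceptance probability for standard $G$. Let $a_1$ be its acceptance probability when $\phi\sim\nu_v$ and $G\sim\mathsf P_{\theta,\phi}$. Then $a_1\ge a_0-1/(100n)$.*

*Proof.* The likelihood of a transcript is the exponential of a quadratic in $\phi$. After truncation, (3.3) lets us average it over $\gamma$ instead of $\nu_v$.

Let $(G,\phi)$ be the jointly Gaussian pair in (3.2), and let $\tau$ be the transcript of the test on $G$. Probabilities and expectations below refer to this pair. By (P3), the law of $\phi$ given $\tau$ is Gaussian, with some mean $\mu_\tau$ and covariance
$$\Sigma_\tau=\tfrac12\big(I+(1-|P_Y\theta|^2)P_{Z^\perp}\big).$$
Its density with respect to $\gamma$ is $\ell_\tau$, where
$$\log\ell_\tau(\psi)=-\tfrac12\log\det\Sigma_\tau+\tfrac12\Big(|\psi|^2-|\Sigma_\tau^{-1/2}(\psi-\mu_\tau)|^2\Big). \tag{4.1}$$

Fix any $\psi\in\mathbb R^m$. By Bayes' formula for Gaussian densities, the density of $\mathsf P_{\theta,\psi}$ with respect to the standard law, evaluated at $G$, equals the density of $\mathcal N(G^\top\theta/\sqrt2,I/2)$ with respect to $\gamma$, evaluated at $\psi$. The conditional expectation of this quantity given $\tau$ is $\ell_\tau(\psi)$. Hence, if $\mathcal A$ is the acceptance event,
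$$a_1=\mathbb E\Big[\mathbf 1_{\mathcal A}\int\ell_\tau\,d\nu_v\Big]. \tag{4.2}$$

At most $kn$ eigenvalues of $\Sigma_\tau$ equal $1/2$, and the others are at least $1-1/(2n)$. Thus $-\log\det\Sigma_\tau\le kn+m/n\le2s$. At $\psi=\phi$, each squared norm in (4.1) has the $\chi^2_m$ law. Half their difference therefore has second moment at most $2m$, and
$$\mathbb P\big(\ell_\tau(\phi)>e^{2s}\big)\le2m/s^2=2n/s. \tag{4.3}$$

The superlevel sets of $\ell_\tau$ are quadratic sets. Integrating (3.3) over the levels in $(0,e^{2s}]$ gives, for every $\tau$,
$$\int\ell_\tau\,d\nu_v\ge\int\min\{\ell_\tau,e^{2s}\}\,d\gamma-e^{-s}\ge\mathbb P\big(\ell_\tau(\phi)\le e^{2s}\mid\tau\big)-e^{-s}.$$
With (4.2) and (4.3), this yields $a_1\ge a_0-2n/s-e^{-s}\ge a_0-1/(100n)$. $\square$

Because (3.3) holds for all quadratic sets at once, it does not matter that the test was chosen with knowledge of the labels.

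Fix a deterministic $(N,k)$-method. Add empty rounds, and treat its output as a query in round $n$. The answer to a query $x$ can be computed in three steps.

1. Compute $y_j=G_jx_j/\sqrt m$ for every $j$.
2. Compute $O_jy_{j-1}$ and $O_{j+1}^\top y_{j+1}$ for every $j$. These determine $f(x)$.
3. Compute the gradient blocks $G_j^\top r_j/\sqrt m$, where
$$r_j=(y_j-O_jy_{j-1})+(y_j-O_{j+1}^\top y_{j+1}). \tag{4.4}$$

For $j=n$, the second bracket and all vectors involving $O_{n+1}$ are omitted.

Define $F_j\subset\mathbb R^s$ as the span of

- the vectors $O_jy_{j-1}(x)$, for queries $x$ in rounds $1,\dots,j-1$;
- the vectors $y_j(x)$ and $O_{j+1}^\top y_{j+1}(x)$, for queries $x$ in rounds $1,\dots,j$.

Set $F_0=\{0\}$, and let $\mathcal A_j$ be the event $|P_{F_j}\theta_j|^2\le j/n^2$.

**Lemma 4.2** (One level per round)**.** *Under the instance distribution, $\mathbb P(\mathcal A_n)\ge0.98$.*

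*Proof.* Let $\mathbb P_j$ be the hybrid law in which $G_1,\dots,G_j$ are planted as in Section 3, while $G_{j+1},\dots,G_n$ are standard and independent of everything else. Then $\mathbb P_n$ is the instance distribution and $\mathbb P_0(\mathcal A_0)=1$. It suffices to prove, for $1\le j\le n$,
$$\mathbb P_{j-1}(\mathcal A_j)\ge\mathbb P_{j-1}(\mathcal A_{j-1})-\frac1{100n}, \tag{4.5}$$
$$\mathbb P_j(\mathcal A_j)\ge\mathbb P_{j-1}(\mathcal A_j)-\frac1{100n}. \tag{4.6}$$

For (4.5), work under $\mathbb P_{j-1}$. Condition on $w$, on all $G_i$, and on all $O_i$ with $i\ne j$. The planted matrices involve only $\theta_1,\dots,\theta_{j-1}$, so $O_j$ is still Haar and $\theta_{j-1}$ is fixed.

Condition further on the products with $O_j$ and $O_j^\top$ used in rounds $1,\dots,j-1$. They determine $O_j$ on
$$E=\operatorname{span}\{y_{j-1}(x),\,O_j^\top y_j(x):x\text{ is queried before round }j\}\subset F_{j-1}.$$
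They also determine the queries of round $j$. The vectors that round $j$ contributes to $F_j$ require no further product with $O_j$. Hence $F_j$ is now fixed, and it contains $O_jE$. By (P4),
$$\theta_j=O_jP_E\theta_{j-1}+|P_{E^\perp}\theta_{j-1}|\,\omega,$$
where $\omega$ is uniform on the unit sphere of $(O_jE)^\perp$. With $F'=F_j\cap(O_jE)^\perp$, it follows that
$$|P_{F_j}\theta_j|^2\le|P_{F_{j-1}}\theta_{j-1}|^2+|P_{F'}\omega|^2 .$$
We have $\dim F'\le3kn$ and $\dim(O_jE)^\perp\ge s/2$. The last term is therefore a beta variable (or zero) with mean at most $6kn/s=0.06/n^2$ and variance at most $24kn/s^2$. By Chebyshev's inequality, it exceeds $1/n^2$ with probability at most $1/(100n)$. This proves (4.5).

For (4.6), condition on all $O_i$, on the node $v=w|(j-1)$, and on all $G_i$ with $i\ne j$. These data have the same law in the two hybrids, and they fix $\theta_j$. Under $\mathbb P_{j-1}$, the matrix $G_j$ is standard. Under $\mathbb P_j$, it has law $\mathsf P_{\theta_j,\phi}$ with $\phi\sim\nu_v$.

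Consider the test that simulates rounds $1,\dots,j-1$ and steps 1–2 of round $j$, and accepts if $\mathcal A_j$ holds. It uses at most $kn$ products $G_jz$. Its left probes are the vectors $r_j$ from rounds before $j$, and these lie in $F_j$ by (4.4).

Modify the test to reject just before any left probe that would make $|P_Y\theta_j|^2>1/n$. On such a run $\mathcal A_j$ fails anyway, so the acceptance event is unchanged. Lemma 4.1 now gives (4.6). $\square$

*Proof of Theorem 1.2.* Condition the instance distribution on the event that the chain fits $\Xi$. By Lemma 2.2, the resulting distribution is supported on $\mathcal Q_X(L_0,R_0)$. Neither it nor $X$ depends on the method.

For each value of the method's seed, Lemmas 3.1 and 4.2 show that $\mathcal A_n$ has conditional probability at least $1-0.02/0.92>9/10$. On $\mathcal A_n$, we have $y_n(\widehat x)\in F_n$ and $|P_{F_n}\theta_n|^2\le1/n$. With the parameters (3.1), the right side of (2.5) equals $(768\cdot400\,n^{1+2/p})^{-1}$. Since $n=16N$, averaging over the seed proves (1.3). $\square$

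## 5 Deterministic lower bounds in smaller dimension

Against a deterministic method, the chain can be chosen during the run and no decoys are needed. This lowers the dimension required for the full rate to order $N^2\log N$, and gives a bound in smaller dimensions as well.

**Proposition 5.1** (Dimension tradeoff)**.** *For $2<p\le\infty$ and $d\ge2N+2$, some $X\in\mathcal N_{p,d}$ satisfies*
$$\mathcal E_X(N)\ge\frac c{N^2}\min\Big\{N,\frac d{N\log d}\Big\}^{1-2/p}. \tag{5.1}$$

*Proof.* Put $n=N+1$. Let $x^1,\dots,x^{n-1}$ be the queries and $x^n$ the output. We use a chain of width one, with $\theta_0=O_j=1$ and $y_j(x)=\langle a_j,x\rangle$.

After seeing $x^j$, the adversary chooses $a_j$ orthogonal to $x^1,\dots,x^j$. Then $y_i(x^j)=0$ for all $i\ge j$, so the answer at $x^j$ depends only on $a_1,\dots,a_j$. Thus all answers agree with the final function. Moreover $y_n(x^n)=0$, so Lemma 2.2 applies with $F=\{0\}$. It remains to make the chain fit a set $\Xi$ fixed in advance.

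Let $\eta=8\sqrt{n\log d/d}$. If $\eta>1/5$, take $\Xi=\{0\}$ and $\rho=\sigma=\sqrt n$, and choose the $a_j$ orthonormal. This is possible because $d\ge2n$. Then (2.5) gives $c/n^2$, which implies (5.1) in this range.

Suppose $\eta\le1/5$. Label the $d$-ary tree of depth $n$ with independent vectors $\phi_v\sim\mathcal N(0,I_d/d)$. By (P1) and a union bound, the following properties hold except with probability $2d^{-6n}+2d^ne^{-d/2}<1$.

- (i) For any two leaves, the matrix of the at most $2n$ distinct labels on their paths has all singular values in $[1-\eta,1+\eta]$.
- (ii) At each internal node, the sum of $\phi_v\phi_v^\top$ over its children is at most $9I$.

Fix such labels. Let $\xi_v$ be the sum of the labels on the path to $v$, and let $\Xi=\{\xi_v\}$.

Let $P_j$ project onto $\operatorname{span}\{x^1,\dots,x^j\}$. At step $j$, the adversary moves to a child $v_j$ of its current node and sets
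$$c_j=P_j\phi_{v_j},\qquad a_j=\phi_{v_j}-c_j .$$
Put $\alpha=18n/d$. By (ii) and Markov's inequality, at least half of the children give $|c_j|^2\le\alpha$. Over these children, the average of $c_jc_j^\top/\alpha$ is at most $I/n$.

Following Ahlswede and Winter [1], consider
$$W_j=\operatorname{tr}\exp\Big(\frac1\alpha\sum_{i\le j}c_ic_i^\top\Big),\qquad W_0=d.$$
The Golden–Thompson inequality and the bound $e^H\preceq I+2H$ for $0\preceq H\preceq I$ show that one of these children gives $W_j\le(1+2/n)W_{j-1}$. The adversary chooses it. At the end,
$$\Big\|\sum_jc_jc_j^\top\Big\|_{\rm op}\le\alpha(2+\log d)\le\eta^2 .$$

Let $\Phi_0$ have rows $\phi_{v_j}^\top$. We have shown $\|\Phi-\Phi_0\|_{\rm op}\le\eta$, so (i) gives (a). Suppose the path to $v$ shares exactly $t$ labels with the adversary's path. By (i), the Gram matrix of the two paths is within $3\eta$ of the identity. Hence
$$|\Phi_0\xi_v-\Theta_t|\le3\eta\sqrt n,\qquad|\xi_v|\le2\sqrt n,\qquad|\Phi\xi_v-\Theta_t|\le5\eta\sqrt n .$$
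The chain fits $\Xi$ with $\rho=\max\{1,5\eta\sqrt n\}$ and $\sigma=2\sqrt n$. Substitution in (2.5) proves (5.1). $\square$

## 6 Minimax comparison and diagnostics

We now prove the matching upper bounds. We then explain why $\ell_p$ itself cannot serve as the hard space, and return to the supplied metric.

### 6.1 Conjugate directions in a Clarkson norm

A query at the origin gives $b$, and each later query gives one product with $A$. A *phase* of length $n$ starts from a subspace $V_0$ on which $A$ is known. Step $i$ chooses $z_i$, obtains $Az_i$, and sets $V_i=V_{i-1}+\mathbb Rz_i$. Let $x_i$ minimize $f$ on $V_i$, and put
$$g_i=\nabla f(x_i),\quad h_i=g_i-g_{i-1},\quad S_i=g_1+\dots+g_i,\quad\delta_i=2(f(x_i)-\min f).$$
The gradient $g_i$ vanishes on $V_i$. The increments $x_i-x_{i-1}$ are therefore $A$-orthogonal, and their squared $A$-lengths sum to at most $\delta_0$. Since $\|Av\|_*^2\le L\langle Av,v\rangle$,
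$$\langle g_i,z_i\rangle=0,\qquad\sum_i\|h_i\|_*^2\le L\delta_0,\qquad\Big\|\sum_i\pm h_i\Big\|_*^2\le L\delta_0 \tag{6.1}$$
for every choice of signs.

**Lemma 6.1** (Doubling)**.** *Let $\kappa\ge1$ and $0<a\le1$. Suppose the directions in every phase can be chosen so that $\|S_n\|_*\le\kappa n^{1-a}\sqrt{L\delta_0}$. Then some $N$-query method achieves $\|\nabla f(\widehat x)\|_*\le64\kappa^2LR/N^{2a}$.*

*Proof.* The vector $S_n/n$ is the gradient at the average of $x_1,\dots,x_n$. Also $\delta_i=-\langle g_i,x^*\rangle$ is nonincreasing, so $\delta_n\le R\|S_n/n\|_*$.

Run phases of lengths $1,2,4,\dots$, each continuing from the previous subspace. Initially $\delta_0\le LR^2$. Let $\epsilon_jLR$ be the norm of the average gradient in the phase of length $2^j$, and set $\epsilon_{-1}=1$. Then $\epsilon_j\le\kappa2^{-ja}\sqrt{\epsilon_{j-1}}$, and induction gives $\epsilon_j\le4\kappa^22^{-2ja}$.

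This phase ends after $2^{j+1}$ queries in total. For $N\ge2$, the last completed phase has $2^j>N/4$, which proves the bound. For $N=1$, return the origin. $\square$

*Proof of Corollary 1.3.* Let $1/p+1/q=1$ and $\Psi=\|\cdot\|_*^q$. Apply Hölder's inequality and (1.2) to the identity
$$\tfrac12\langle g+h,x\rangle+\tfrac12\langle g-h,y\rangle=\Big\langle g,\frac{x+y}2\Big\rangle+\Big\langle h,\frac{x-y}2\Big\rangle .$$
Taking the supremum over $x,y$ gives $\Psi(g+h)+\Psi(g-h)\le2\Psi(g)+2\Psi(h)$. For $p=\infty$ this is the triangle inequality. Consequently,
$$\Psi(g+h)\le\Psi(g)+\langle h,z\rangle+2\Psi(h)\qquad(z\in\partial\Psi(g)).$$

Choose $z_i\in\partial\Psi(S_{i-1}+g_{i-1})$. This uses the previous gradient as a prediction, as in optimistic online learning [24]. By (6.1) and convexity,
$$\Psi(S_i)\le\Psi(S_{i-1}+g_{i-1})-\langle g_{i-1},z_i\rangle+2\Psi(h_i)\le\Psi(S_{i-1})+2\Psi(h_i).$$
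Summing and using (6.1) again gives $\|S_n\|_*\le2n^{1/2-1/p}\sqrt{L\delta_0}$. Apply Lemma 6.1 with $\kappa=2$ and $a=1/2+1/p$. The matching lower bound is Theorem 1.2 with $k=1$. $\square$

### 6.2 Minimal residuals in John's position

*Proof of Theorem 1.4.* The lower bound is Proposition 5.1 with $p=\infty$, and Corollary 1.3 gives the upper bound $C/N$. It remains to prove the bound $Cd/N^3$.

Choose coordinates in which $B_2$ is the ellipsoid of least volume containing the unit ball of $X$. Then $|x|\le\|x\|$ and $\|g\|_*\le|g|$. John's theorem [15] gives $I=\sum_ic_iv_iv_i^\top$ with $c_i>0$, $\sum_ic_i=d$, and $\|v_i\|=1$. Hence $\operatorname{tr}A\le dL$.

Put $\ell=\lceil N/2\rceil$ and $\lambda=dL/\ell$. Fewer than $\ell$ eigenvalues $\lambda_i$ of $A$ exceed $\lambda$. Define polynomials by
$$r_0(\lambda\sin^2\vartheta)=\Big(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\Big)^2,\qquad r(t)=r_0(t)\prod_{\lambda_i>\lambda}\Big(1-\frac t{\lambda_i}\Big). \tag{6.2}$$
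Then $r(0)=1$, $\deg r\le2\ell-2\le N-1$, and $|t\,r(t)|\le\lambda/\ell^2$ on the spectrum of $A$.

With $N$ queries, compute $b,Ab,\dots,A^{N-1}b$. Let $\widehat x$ minimize $|Ax-b|$ over the span of the first $N-1$ of these vectors. Then
$$\|\nabla f(\widehat x)\|_*\le|r(A)Ax^*|\le\frac{\lambda R}{\ell^2}\le\frac{8dLR}{N^3}.\qquad\square$$

### 6.3 Classical spaces and the supplied metric

Let $\beta$ be the UMD constant of $X^*$. It is the least constant such that
$$\mathbb E\Big\|\sum_i\pm d_i\Big\|_*^2\le\beta^2\,\mathbb E\Big\|\sum_id_i\Big\|_*^2$$
for all martingale differences $d_i$ and all signs. For $\ell_p$ and Schatten-$p$ spaces with $1<p<\infty$, it is bounded in terms of $p$ alone [13]. The next observation applies the Burkholder-function method of Foster et al. [10] to the phases of Section 6.1.

**Proposition 6.2** (An easy family of norms)**.** *Every $X$ satisfies $\mathcal E_X(N)\le256\beta^2/N^2$.*

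*Proof.* With independent uniform signs $\epsilon_i$ and $h_i=g_i-g_{i-1}$, define
$$U_n(g_0,\dots,g_n)=\Big\|\sum_{i=1}^ng_i\Big\|_*^2-4\beta^2\,\mathbb E_\epsilon\Big\|\sum_{i=1}^n\epsilon_ih_i\Big\|_*^2 .$$
Suppose $g_0$ is fixed and $g_1,\dots,g_n$ are martingale differences. Let $D_i=\mathbb E_i-\mathbb E_{i-1}$, where $\mathbb E_i$ is the conditional expectation at time $i$. Then $D_ih_i=g_i$, so
$$\sum_{i=1}^ng_i=\mathbb E_\epsilon\Big(\sum_i\epsilon_iD_i\Big)\Big(\sum_j\epsilon_jh_j\Big).$$
The operator $\sum_i\epsilon_iD_i$ has norm at most $2\beta$ on $L_2(X^*)$. Thus $\mathbb EU_n\le0$.

Recursively, let $U_{i-1}(g_0,\dots,g_{i-1})$ be the supremum of $\mathbb EU_i(g_0,\dots,g_{i-1},g)$ over finitely valued mean-zero $g$. The preceding inequality gives $U_0\le0$.

Suppose $U_{i-1}\le0$ at the gradients observed so far. The concave envelope of $g\mapsto U_i(g_0,\dots,g_{i-1},g)$ is finite at zero and never $-\infty$, so it is finite everywhere. Choose $z_i$ as a supergradient at zero. Then $U_i\le U_{i-1}+\langle g_i,z_i\rangle\le0$. At the end of the phase, (6.1) gives $\|S_n\|_*\le2\beta\sqrt{L\delta_0}$. Apply Lemma 6.1. $\square$

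Thus (1.2) does not determine the complexity of quadratics. The rate is $O_p(N^{-2})$ in $\ell_p$, while it is $\Theta(N^{-1-2/p})$ in the tree norm built for budget $N$.

*Remark* 6.3 (The metric cannot be learned in general). Suppose $N$ rounds produce $D\succ0$ with $D\succeq A$ and $\|D\|_{X\to X^*}\le\Gamma L$. Use $r_0$ from (6.2) in the metric $D$, with $\lambda=1$ and $\ell=N$. After $N$ further queries this gives gradient norm at most $\Gamma LR/N^2$. On the distribution of Theorem 1.2 for $2N$ rounds, such a metric can therefore be found with probability above $1/10$ only if $\Gamma\ge cN^{1-2/p}$.

## 7 Related work

We first compare the results with the closest bounds, and then identify the sources of the construction.

Deterministic Euclidean lower bounds for linear equations are due to Nemirovsky [20], and the width-one chain is the familiar example of Nesterov [21]. Randomized Euclidean lower bounds were proved by Simchowitz [27], Braverman et al. [4], Dereziński et al. [6], and Shamir [26]. Being Euclidean, they cannot give a rate slower than $N^{-2}$. Conditioning arguments such as (P3) and (P4) are standard in that literature.

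Guzmán and Nemirovski [12] established the exponent $1+2/p$ for smooth convex functions, and Diakonikolas and Guzmán [8] treated randomized and parallel methods. Theorem 1.2 reaches that exponent with quadratics, at the price of leaving $\ell_p$. Proposition 6.2 shows that this price is unavoidable. Ouyang [22] and Loginov et al. [19] study quadratics with Euclidean smoothness over $\ell_p$ balls with $p<2$. There the two norms differ, and the rates are faster than $N^{-2}$.

Removing outlying eigenvalues as in (6.2) is classical [2]. Liu et al. [18] obtain a cube-root complexity under a trace bound. Their lower bound concerns a class defined by the trace alone, so it does not produce a single norm in which all the instances are uniformly smooth.

The path vectors are modeled on the James tree space [14]. Their low-dimensional realization combines Gluskin's random polytopes [11] with the idea of Schulman's tree codes [25], in which paths stay far apart after they diverge. The chain with orthogonal links has the form of Kitaev's propagation Hamiltonian. Lemma 4.1 is a soft-covering argument in the sense of Wyner [28], made uniform over adaptive tests by the VC inequality.

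## 8 Limitations and extensions

The results concern the worst norm in a class and count only oracle calls. Several questions remain open.

- **Randomized dimension threshold.** The rate $1/N$ requires $d=\Omega(N^2)$ by Theorem 1.4, and it occurs at $d=O(N^5)$ by Theorem 1.2. We do not locate the threshold between these values.
- **The logarithm.** We do not know whether the factor $\log d$ in (1.4) can be removed.
- **Explicit norms.** The hard unit balls are random and have exponentially many generators. No efficiently computable example is given.
- **Strong convexity.** Our Hessians are singular. We make no claim about rates in terms of a condition number for quadratics that are also strongly convex in the given norm.
- **Individual norms.** Proposition 6.2 is a sufficient condition for the Hilbert rate. We do not characterize the norms in which that rate holds.

## 9 Conclusion

A favorable Hilbert metric exists for every convex quadratic, but in some norms gradient queries cannot exploit it. Over norms satisfying the $p$-th Clarkson inequality, the complexity of quadratics is $\Theta((LR/\varepsilon)^{p/(p+2)})$. Over all norms it is $\Theta(LR/\varepsilon)$. Both lower bounds hold in polynomial dimension against randomized, batched methods.
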